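# Identifiability of Material Orientation in Transverse Electromagnetic Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar scatterer is made of one known anisotropic crystal whose orientation varies in space. We ask whether scattering data at a single wavenumber determine the orientation. In a simply connected domain, a Lipschitz orientation field is shown to be determined among all measurable orientation fields and all their homogenized limits. As a consequence, least-squares reconstructions converge strongly without any regularization. Within a class of fields with a prescribed modulus of continuity, identifiability holds if and only if the modulus satisfies the Osgood condition. In particular, it holds for log-Lipschitz fields and fails for every Hölder exponent below one. An explicit pair of coatings shows that simple connectivity cannot be dropped.

## 1. Introduction

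Anisotropic media cannot be recovered from exterior measurements alone, because a change of variables inside the scatterer alters the material but not the measurements. This observation of Tartar is reported in [21]. For the planar conductivity equation it is the only obstruction [7, 25, 26]. Several kinds of prior information have been used to remove it: known eigenvectors [1, 21], a known conformal class [22], a known monotone one-parameter family of tensors [4], and piecewise constant tensors [3].

Here we treat the case in which the eigenvalues are known and the eigenvectors are not. The question arises on combining the two examples of Semmler, Pflug and Stingl [24]. Their first example optimizes the local orientation of a fixed crystal. Their second reconstructs isotropic materials in a disc by regularized least squares. *Can the orientation of the crystal be reconstructed in the same way?* The results above do not apply. In particular, the derivative of a rotated tensor with respect to the angle is trace-free, so there is no monotonicity. The closest uniqueness result for an unknown orientation that we know of concerns a one-dimensional model of liquid crystals [10].

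For a simply connected domain and one wavenumber, we obtain the following answer.

- A Lipschitz orientation field is determined among all measurable competitors, including composites (Theorem 4.2).
- Every competitor that fits sufficiently many measurements sufficiently well is close to it in $L^2$. No a priori regularity of the competitor is needed (Theorem 4.3).
- Within the class of fields with modulus of continuity $\mu$, the data determine the field if and only if $\int_0^1 dr/\mu(r)=\infty$ (Theorems 4.7 and 4.10).

Known tools reduce the problem to area-preserving maps that respect the eigenvalues. This constraint is a hyperbolic system, as it is for maps with prescribed principal strains [18] and for nematic sheets [20]. Our main observation is that its nonlinear term has a sign and controls the whole gradient. This permits a weighted $L^1$ estimate for maps that are merely Lipschitz.

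The Osgood condition is familiar from unique continuation for linear equations; see [14] and its references, and [13] for hyperbolic counterexamples. Our counterexample borrows a periodic building block from the counterexamples of Alpöge and Smith to the Carathéodory conjecture, in the form given by Ando and Umehara [5].

Section 2 states the scattering problem and the results we quote. Section 3 introduces the admissible sets and carries out the reduction. The main theorems are proved in Section 4, and Section 5 contains two examples.

We write $\mathbb S$ for the real symmetric positive definite $2\times2$ matrices, $I$ for the identity matrix and $R(\theta)$ for the rotation by $\theta$. We set $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, $|X|^2=\langle X,X\rangle$, and $X_{\tau\nu}=\tau\cdot X\nu$ for vectors $\tau,\nu$. The open disc of radius $r$ about $x$ is $U_r(x)$. Positive constants $c,C$ may change from line to line.

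## 2. Prerequisites

Except in Section 5.1, the design domain $\Omega_D\subset\mathbb R^2$ is bounded, smooth and simply connected. Let $U$ be an open disc containing $\overline{\Omega_D}$, and fix $0<\alpha<\beta$. The inverse permittivity $B:\Omega_D\to\mathbb S$ is measurable with eigenvalues in $[\alpha,\beta]$, and the background tensor is $I$.

For a wavenumber $\omega>0$ and an incident wave $u_I(x)=e^{i\omega d\cdot x}$ with $|d|=1$, the scattered field $u=u(B;d)\in H^1_{\rm loc}$ is the outgoing solution of
$$\operatorname{div}\big(B\nabla(u+u_I)\big)+\omega^2(u+u_I)=0\quad\text{in }\mathbb R^2. \tag{2.1}$$
This is the state equation of [24], with the Sommerfeld condition in place of the absorbing layer. Two materials $B,B'$ *have the same data at $\omega$* if $u(B;d)=u(B';d)$ on $\partial U$ for all $d$.

We use the following known results.

**(P1) Direct problem.** Solutions of $\operatorname{div}(B\nabla w)+qw=0$ with $q\in L^\infty$ have the unique continuation property in the plane [2]. By Rellich's lemma and the Fredholm alternative, the transmission problem for (2.1) is therefore well posed for arbitrary jumps in $\mathcal H=H^{1/2}(\partial\Omega_D)\times H^{-1/2}(\partial\Omega_D)$. Plane waves span a dense subspace of the $H^1(\Omega_D)$ solutions of $\Delta w+\omega^2w=0$ [9].

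**(P2) Isothermal coordinates** [6]. Let $\det B=\alpha\beta$, and extend $B$ by $\sqrt{\alpha\beta}\,I$. There is a unique quasiconformal map $F$ of $\mathbb R^2=\mathbb C$ with
$$DF\,B\,DF^T=\sqrt{\alpha\beta}\,(\det DF)\,I,\qquad F(z)=z+O(1/z)\ \text{ as }z\to\infty.$$
Composition with $F^{\pm1}$ preserves $H^1_{\rm loc}$. Moreover, $\det D(F^{-1})\in L^p_{\rm loc}$ for $p<K/(K-1)$, where $K=\sqrt{\beta/\alpha}$.

**(P3) Faddeev's fundamental solution** [23]. For $k\in\mathbb C\setminus\{0\}$, the operator $-\Delta-4ik\bar\partial$ has the fundamental solution $g_k(z)=g_1(kz)$. Here $g_1(z)=\frac1{2\pi}e^{-iz}\operatorname{Re}E_1(-iz)$, and $E_1$ is the exponential integral. In particular, $|g_k(z)|\le C_\epsilon|kz|^{-\epsilon}$ for $0<\epsilon\le1$.

**(P4) Inverse Schrödinger problem** [11, 15]. On a bounded smooth planar domain, two potentials in $L^p$, $p>1$, coincide if zero is a Dirichlet eigenvalue for neither and their Dirichlet-to-Neumann maps agree. The earlier result [8] for $p>4/3$ suffices below when $\beta/\alpha<16$, which includes the crystal of [24].

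**(P5) Homogenization** [16, 27]. Every sequence $B_j$ of materials as above has a subsequence that H-converges to some material $B^*$ and converges weakly-$*$ to some $\bar B$, and $B^*\le\bar B$. If $w_j\rightharpoonup w$ in $H^1(\Omega_D)$ and $\operatorname{div}(B_j\nabla w_j)$ is bounded in $L^2$, then $B_j\nabla w_j\rightharpoonup B^*\nabla w$ along this subsequence. If $\det B_j=\alpha\beta$ for all $j$, then $\det B^*=\alpha\beta$.

**(P6) Schauder estimates** [19, Ch. 5]. Let $\Omega$ be bounded and smooth and $0<\gamma<1$. Let $\mathbb A\in C^\gamma(\overline\Omega)$ take values in the linear maps on matrices, with $\langle\mathbb AX,X\rangle\ge c|X|^2$. If $w\in H^1_0(\Omega;\mathbb R^2)$ solves $\operatorname{div}(\mathbb ADw)=\operatorname{div}G$, then
$$\|w\|_{C^{1,\gamma}}\le C\|G\|_{C^\gamma},\qquad \|w\|_{C^{2,\gamma}}\le C\big(\|G\|_{C^{1,\gamma}}+\|\mathbb A\|_{C^{1,\gamma}}\|G\|_{C^\gamma}\big),$$
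where $C$ depends only on $\Omega$, $\gamma$, $c$ and $\|\mathbb A\|_{C^\gamma}$. The second estimate follows from the first by differentiating the system. Near the boundary one differentiates tangentially and recovers the second normal derivative from the equation.

## 3. A general identification problem

**Definition 3.1 (admissible sets).** Let
$$\mathcal G=\{B\in\mathbb S:\det B=\alpha\beta,\ \operatorname{tr}B=\alpha+\beta\},\qquad \mathcal G^*=\{B\in\mathbb S:\det B=\alpha\beta,\ \operatorname{tr}B\le\alpha+\beta\}.$$
The sets of measurable fields on $\Omega_D$ with values in $\mathcal G$ and $\mathcal G^*$ are denoted by $\mathrm G$ and $\mathrm G^*$. Elements of $\mathrm G$ are called *orientation fields*.

The set $\mathcal G$ is the image of the rotational parametrization of [24]. Its elements are
$$B=\beta\,e\otimes e+\alpha\,n\otimes n,\qquad e=(\cos\theta,\sin\theta),\quad n=(-\sin\theta,\cos\theta). \tag{3.1}$$
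By (P5), $\mathrm G^*$ is closed under H-convergence, so it contains all homogenized limits of orientation fields.

**Definition 3.2 (modulus).** A *modulus* is a function $\mu:(0,\infty)\to(0,\infty)$ such that $\mu(r)/r$ is nonincreasing and $\mu(r)/r^\gamma$ is nondecreasing for some $\gamma\in(0,1)$. It is an *Osgood modulus* if $\int_0^1dr/\mu(r)=\infty$. We write $g\in C^\mu$ if $|g(x)-g(y)|\le C\mu(|x-y|)$.

A modulus is continuous, strictly increasing and subadditive, and $cr\le\mu(r)\le Cr^\gamma$ for $r\le1$. Since $\Omega_D$ is simply connected, an orientation field of class $C^\mu$ has a single-valued angle $\theta\in C^\mu$. We always extend $\theta$ to a compactly supported $C^\mu$ function on the plane.

### 3.1. Reduction to area-preserving maps

The next proposition follows the scheme of [25, 26], with (P4) as its main input.

**Proposition 3.3 (equivalent materials).** For $B,B'\in\mathrm G^*$ the following are equivalent:

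a) $B$ and $B'$ have the same data at one wavenumber.

b) They have the same data at every wavenumber.

c) There is a bi-Lipschitz map $\Phi$ of the plane onto itself with
$$\Phi=\mathrm{id}\ \text{ outside }\Omega_D,\qquad \det D\Phi=1,\quad D\Phi\,B\,D\Phi^T=B'\circ\Phi\ \text{ a.e. in }\Omega_D. \tag{3.2}$$

In c), $B=B'$ holds if and only if $\Phi=\mathrm{id}$.

*Proof.* A change of variables in (2.1) shows that c) implies b), and b) implies a). Let $F,F'$ be the maps of (P2) for $B,B'$. If c) holds, then $F'\circ\Phi=F$ by uniqueness, which gives the last assertion. Now assume a).

*Step 1: Cauchy data.* Let $\mathcal C_B\subset\mathcal H$ consist of the Cauchy data of the $H^1(\Omega_D)$ solutions of $\operatorname{div}(B\nabla w)+\omega^2w=0$. Let $\mathcal C^+$ consist of the Cauchy data of outgoing exterior solutions. By (P1), $\mathcal H=\mathcal C_B\oplus\mathcal C^+$ with a bounded projection $P_B$ onto $\mathcal C_B$. The same holds for $B'$ and for $I$.

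The projection $P_B$ maps the Cauchy data of an incident wave to those of the total field. By a), uniqueness for the exterior Dirichlet problem and analyticity, the scattered fields of $B$ and $B'$ agree outside $\Omega_D$. Hence $P_B=P_{B'}$ on plane waves, and by density on $\mathcal C_I$. Both projections vanish on $\mathcal C^+$. They are therefore equal, and $\mathcal C_B=\mathcal C_{B'}$.

Extend $B$ and $B'$ as in (P2), and consider
$$\operatorname{div}(B\nabla w)+\omega^2\mathbf 1_{\Omega_D}w=0. \tag{3.3}$$
Since the Cauchy data agree, every solution of (3.3) can be modified inside $\Omega_D$ to a solution of the corresponding equation for $B'$. For $\tilde w=w\circ F^{-1}$, equation (3.3) reads
$$\Delta\tilde w+q\tilde w=0,\qquad q=\frac{\omega^2}{\sqrt{\alpha\beta}}\,\mathbf 1_{F(\Omega_D)}\det D(F^{-1}).$$
Define $q'$ likewise. Both potentials have compact support and lie in $L^p$ for some $p>1$. Their $H^1_{\rm loc}$ solutions are therefore continuous.

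*Step 2: $F=F'$ outside $\Omega_D$.* By (P3) with $\epsilon<2(1-1/p)$, the operator $M\mapsto g_k*(qM)$ has norm $O(|k|^{-\epsilon})$ on bounded continuous functions. For large $|k|$, the equation $M=1+g_k*(qM)$ thus has a unique solution $M_k$. The function $e^{ikz}M_k$ solves the Schrödinger equation, $M_k(z)\to1$ as $z\to\infty$, and $\|M_k-1\|_\infty\to0$ as $|k|\to\infty$.

This is the only solution $e^{ikz}M$ with $M\to1$ at infinity. Indeed, $M-1-g_k*(qM)$ tends to zero at infinity, and its Fourier transform is supported in the two zeros of the symbol of $\Delta+4ik\bar\partial$. So it vanishes. Define $M_k'$ in the same way for $q'$.

Modify $(e^{ikz}M_k)\circ F$ inside $\Omega_D$ as in Step 1, and compose the result with $F'^{-1}$. Because $F\circ F'^{-1}(z)-z\to0$ at infinity, the uniqueness just proved identifies this function with $e^{ikz}M_k'$. For $z\notin\overline{\Omega_D}$ we obtain
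$$e^{ik(F(z)-F'(z))}=\frac{M'_k(F'(z))}{M_k(F(z))}\longrightarrow1\qquad\text{as }|k|\to\infty,\ k\in\mathbb C.$$
Hence $F(z)=F'(z)$.

*Step 3: the Jacobians agree.* Choose a large disc on which zero is a Dirichlet eigenvalue for neither potential. By unique continuation and domain monotonicity, only countably many radii are excluded. Steps 1 and 2 show that the two Dirichlet-to-Neumann maps agree, so $q=q'$ by (P4). Thus $\Phi=F'^{-1}\circ F$ preserves area, and the chain rule gives (3.2). Finally, (3.2) bounds $D\Phi$ and its inverse, so the quasiconformal map $\Phi$ is bi-Lipschitz. ∎

### 3.2. The eigenvalue constraint

**Lemma 3.4 (sign of the axial strain).** Let $B$ be as in (3.1). Suppose that $\det(I+X)=1$ and $B':=(I+X)B(I+X)^T\in\mathcal G^*$. Then $m:=-X_{ee}$ satisfies
$$m\ge c|X|^2,\qquad |X_{nn}|\le Cm.$$
If $B'\in\mathcal G$, then also $|X_{ee}|+|X_{nn}|\le C|X|^2$. The constants depend only on $\alpha$ and $\beta$.

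*Proof.* The determinant condition says that $X_{nn}=m-\det X$. Hence
$$\operatorname{tr}B'-\operatorname{tr}B=-2(\beta-\alpha)m+\big[\beta|Xe|^2+\alpha|Xn|^2-2\alpha\det X\big].$$
Since $|\det X|\le|Xe||Xn|$, the bracket is at least $(\beta-\alpha)|Xe|^2+\alpha(|Xe|-|Xn|)^2$. It is therefore comparable to $|X|^2$. The left side is nonpositive, and it is zero if $B'\in\mathcal G$. All assertions follow. ∎

## 4. Identifiability

Whenever $\Phi$ satisfies (3.2) and $B$ is a continuous orientation field, we write
$$v=\Phi-\mathrm{id},\qquad a=e\cdot v,\qquad b=n\cdot v.$$
These functions vanish outside $\Omega_D$.

### 4.1. Lipschitz orientations

We need a Lipschitz version of a classical fact about first integrals, which goes back to Kamke.

**Lemma 4.1 (straightening).** Let $\theta:\mathbb R^2\to\mathbb R$ be Lipschitz with compact support. There are Lipschitz functions $\zeta,\xi$ such that
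$$\partial_e\zeta=1,\qquad\partial_e\xi=0,\qquad c\le\partial_n\xi\le C\qquad\text{a.e. in }U.$$

*Proof.* Let the square $S=(-\ell,\ell)^2$ contain $\overline U$ and the support of $\theta$. Let $\varphi_s$ be the flow of $e$. A backward orbit cannot remain in $\overline S$: the Poincaré–Bendixson theorem would give a periodic orbit, which would enclose a zero of $e$. Since $e=(1,0)$ near and outside $\partial S$, every backward orbit from $\overline U$ leaves through the left side and then stays in $\{x_1<-\ell\}$.

By compactness, $\varphi_{-T}(\overline U)\subset\{x_1<-\ell\}$ for some $T$. Put $(\zeta,\xi)=\varphi_{-T}$. This map is bi-Lipschitz and preserves orientation. Almost everywhere in $U$ we have $D\varphi_{-T}\,e=e\circ\varphi_{-T}=(1,0)$, and therefore $\partial_n\xi=\det D\varphi_{-T}\in[c,C]$. ∎

**Theorem 4.2 (uniqueness among all composites).** Let $B\in\mathrm G$ be Lipschitz and let $B'\in\mathrm G^*$ be arbitrary. If they have the same data at one wavenumber, then $B'=B$ almost everywhere.

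*Proof.* Take $\Phi$ from Proposition 3.3 and put $m=-(Dv)_{ee}$. Lemma 3.4 gives $m\ge c|Dv|^2$. Together with the product rule, it also gives
$$\partial_ea=-m+(\partial_e\theta)\,b,\qquad |\partial_nb|\le C(m+|a|). \tag{4.1}$$
Take $\zeta,\xi$ from Lemma 4.1, and set $\rho=\partial_n\xi$ and $w=\exp(-\Lambda\xi)$ with $\Lambda>0$. All constants below are independent of $\Lambda$.

Since $\nabla\xi=\rho n$, the field $w\rho e$ is a rotated gradient of $-w/\Lambda$. It is thus divergence-free in $U$, and
$$\int w\rho\,\partial_eg\,dx=0$$
for every Lipschitz $g$ supported in $\overline{\Omega_D}$. Choosing $g=a$ and using $m\ge0$, we find
$$\int wm\,dx\le C\int w|b|\,dx. \tag{4.2}$$
Choosing $g=\zeta|a|$ and using (4.1) and (4.2), we find
$$\int w|a|\,dx\le C\int w|\partial_ea|\,dx\le C\int w|b|\,dx. \tag{4.3}$$
Finally, $\int\operatorname{div}(w|b|n)\,dx=0$ and $\partial_nw=-\Lambda\rho w$. With (4.1)–(4.3), this yields
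$$\Lambda\int w|b|\,dx\le C\int w\big(|\partial_nb|+|b|\big)dx\le C\int w|b|\,dx.$$
Taking $\Lambda>C$ gives $b=0$. Then $m=0$ by (4.2), so $Dv=0$ and $\Phi=\mathrm{id}$. ∎

### 4.2. Convergence theory

Fix $\omega$, a Lipschitz reference field $B_D\in\mathrm G$, and a dense sequence of directions $d_1,d_2,\dots$. The tomographic objective of [24], without filter or penalty terms, is
$$J_N(B)=\sum_{l=1}^N\int_{\partial U}|u(B;d_l)-u(B_D;d_l)|^2\,ds.$$

**Theorem 4.3 (stability without regularization).** For every $\varepsilon>0$ there are $N\in\mathbb N$ and $\delta>0$ such that every $B\in\mathrm G^*$ with $J_N(B)\le\delta$ satisfies $\|B-B_D\|_{L^2(\Omega_D)}\le\varepsilon$.

*Proof.* Otherwise there are $B_j\in\mathrm G^*$ with $J_j(B_j)\le1/j$ and $\|B_j-B_D\|_{L^2}>\varepsilon$. Pass to a subsequence as in (P5), with limits $B^*\in\mathrm G^*$ and $\bar B$.

We first show that the data converge. Fix $d$, and write (2.1) in weak form on $U$ using the exterior Dirichlet-to-Neumann map. Gårding's inequality gives $\|w_j\|_{H^1(U)}\le C(1+\|w_j\|_{L^2(U)})$ for the total fields $w_j$. If $\|w_j\|_{L^2}$ were unbounded, a subsequence of $w_j/\|w_j\|_{L^2}$ would converge, by (P5), to a nonzero outgoing solution for $B^*$. This contradicts (P1). So $w_j$ is bounded in $H^1(U)$, and by (P5) and (P1) it converges weakly to the total field for $B^*$. The traces converge in $L^2(\partial U)$.

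Hence $B^*$ and $B_D$ have the same data for every $d_l$, and by continuity for every $d$. Theorem 4.2 gives $B^*=B_D$. Now $B_D\le\bar B$ and $\operatorname{tr}\bar B\le\alpha+\beta=\operatorname{tr}B_D$, so $\bar B=B_D$. Since $|B_j|^2=(\operatorname{tr}B_j)^2-2\alpha\beta\le|B_D|^2$, we obtain
$$\|B_j-B_D\|_{L^2}^2\le2\int_{\Omega_D}\langle B_D,B_D-B_j\rangle\,dx\to0,$$
a contradiction. ∎

Take a finite partition of $\Omega_D$ into cells of diameter at most $h$. Let $\mathcal B_{h,L}$ consist of the orientation fields that are constant on each cell, with angles in $\frac\pi L\mathbb Z$.

**Corollary 4.4 (discrete reconstructions).** Given $\varepsilon>0$, let $N$ be as in Theorem 4.3. Suppose that the measurements $u_D^l$ satisfy $\sum_{l\le N}\|u_D^l-u(B_D;d_l)\|^2_{L^2(\partial U)}\le\eta^2$. If each of $h$, $1/L$ and $\eta$ is sufficiently small, then every minimizer of
$$\sum_{l\le N}\|u(B;d_l)-u_D^l\|_{L^2(\partial U)}^2\quad\text{over }B\in\mathcal B_{h,L}$$
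lies within $\varepsilon$ of $B_D$ in $L^2$. No relation between the three parameters is required.

*Proof.* Rounding gives $B_{h,L}\in\mathcal B_{h,L}$ with $\|B_{h,L}-B_D\|_\infty\le C(h+1/L)$, so $J_N(B_{h,L})\to0$. A minimizer $B$ satisfies $J_N(B)^{1/2}\le J_N(B_{h,L})^{1/2}+2\eta$. Now apply Theorem 4.3. ∎

### 4.3. Osgood moduli

Below Lipschitz regularity, (4.1) is not available. We use the regularity of both fields instead. The unit tangent and inner unit normal of a boundary are denoted by $\tau$ and $\nu$.

**Lemma 4.5 (local expansions).** Let $\Omega$ be bounded and smooth and $B,B'\in C^\mu(\overline\Omega;\mathcal G)$. Let the bi-Lipschitz map $\Phi$ satisfy (3.2) with $\Omega$ in place of $\Omega_D$. Then $v\in C^1(\overline\Omega)$, and the following hold uniformly for small $r$.

a) For each $x_0\in\overline\Omega$ there is a polynomial map $Q$ of degree at most two with
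$$|v-Q|\le Cr\mu(r),\qquad|Dv-DQ|\le C\mu(r)\qquad\text{on }\overline\Omega\cap U_r(x_0).$$

b) On $\partial\Omega$ we have $Dv=s\,\tau\otimes\nu$ with a function $s\in C^\mu$ satisfying
$$s\,(2B_{\tau\nu}+sB_{\nu\nu})=0. \tag{4.4}$$

c) If $x_0\in\partial\Omega$, then $|Dv-Dv(x_0)|\le C\mu(r)$ on $\overline\Omega\cap U_r(x_0)$.

*Proof.* a) Put $\mathbb AX=(B'\circ\Phi)^{-1}XB$. Then $\mathbb A\in C^\mu$ and $\langle\mathbb AX,X\rangle\ge(\alpha/\beta)|X|^2$. By (3.2), $\mathbb AD\Phi=\operatorname{cof}D\Phi$, and hence
$$\operatorname{div}\big(\mathbb A(I+Dv)\big)=0. \tag{4.5}$$
So $v\in C^{1,\gamma}(\overline\Omega)$ by (P6). Extend $\mathbb A$ to a neighbourhood of $\overline\Omega$ and mollify it at scale $r$. By Definition 3.2, the result $\mathbb A_r$ satisfies
$$\|\mathbb A_r\|_{C^\gamma}\le C,\qquad\|\mathbb A-\mathbb A_r\|_{C^\gamma}\le C\mu(r)r^{-\gamma},\qquad\|\mathbb A_r\|_{C^{1,\gamma}}\le C\mu(r)r^{-1-\gamma}.$$
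Let $v_r\in H^1_0$ solve (4.5) with $\mathbb A_r$ in place of $\mathbb A$. Then $\operatorname{div}(\mathbb A_rD(v-v_r))=\operatorname{div}((\mathbb A_r-\mathbb A)D\Phi)$, and (P6) gives
$$\|v-v_r\|_{C^{1,\gamma}}\le C\mu(r)r^{-\gamma},\qquad\|v_r\|_{C^{2,\gamma}}\le C\mu(r)r^{-1-\gamma}.$$
Take for $Q$ the sum of the first-order Taylor polynomial of $v-v_r$ and the second-order Taylor polynomial of $v_r$ at $x_0$.

b) On the boundary, $Dv\,\tau=0$ and $\det(I+Dv)=1$, so $Dv=s\,\tau\otimes\nu$. Now (3.2) gives $B'_{\tau\nu}=B_{\tau\nu}+sB_{\nu\nu}$, whence $s\in C^\mu$. Equality of the traces of $B$ and $B'$ is (4.4).

c) Freeze the frame $\tau,\nu$ at $x_0$. Compare $DQ$ at $x_0$ and at a boundary point $x_0+\frac r2\tau+O(r^2)$. Parts a) and b) yield
$$|\partial_\tau DQ|\le C\mu(r)/r+Cr|D^2Q|.$$
Next, test (4.5) with a bump function of integral one on a disc of radius $r/4$ in $\Omega\cap U_r(x_0)$. This shows that the constant vector $\operatorname{div}(\mathbb A(x_0)DQ)$ is $O(\mu(r)/r)$. With $B$ evaluated at $x_0$, this means that
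$$|B_{\tau\tau}\partial_\tau^2Q+2B_{\tau\nu}\partial_\tau\partial_\nu Q+B_{\nu\nu}\partial_\nu^2Q|\le C\mu(r)/r.$$
For small $r$ the two estimates give $|D^2Q|\le C\mu(r)/r$, and c) follows from a). ∎

Equation (4.4) has two branches. On the second, $B'$ is the mirror image of $B$ in the tangent line. A pointwise argument cannot exclude this branch, so we argue along the whole boundary.

**Lemma 4.6 (boundary values).** In Lemma 4.5, let $\Omega=\Omega_D$ and let $\mu$ be an Osgood modulus. Then $s\equiv0$, so $B=B'$ on $\partial\Omega_D$.

*Proof.* Along $\partial\Omega_D$ the tangent turns once, while $\theta$ is single-valued. Thus $\tau$ is somewhere parallel to $e$. At such a point $B_{\tau\nu}=0$, and $s=0$ by (4.4). We show that $|s|$ cannot pass from a positive value to zero within finite length.

Let $\delta$ be small, consider a boundary arc of length $\ell$ on which $0<|s|\le\delta$, and let $y>0$ satisfy $\mu(y)\le\delta$. For $x_0$ on the arc, write
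$$X=Dv(x_0+y\nu)=s\,\tau\otimes\nu+Y.$$
By Lemma 4.5 c), $|Y|\le C\mu(y)$ and $|X|\le C\delta$. At every point, $Dv$ satisfies
$$2\langle B,Dv\rangle+\operatorname{tr}(Dv\,B\,Dv^T)=0,\qquad\operatorname{tr}Dv+\det Dv=0.$$
Subtracting these relations at $x_0+y\nu$ and at $x_0$ gives
$$|\langle B(x_0),Y\rangle|+|\operatorname{tr}Y|\le C\delta\mu(y).$$
Since $s\ne0$, (4.4) gives $|B_{\tau\nu}|\le C\delta$ at $x_0$. The identity $(B_{\tau\tau}-B_{\nu\nu})^2+4B_{\tau\nu}^2=(\beta-\alpha)^2$ then gives $|B_{\tau\tau}-B_{\nu\nu}|\ge c$. It follows that
$$|X_{\tau\tau}|=|Y_{\tau\tau}|\le C\delta\mu(y).$$

Lemma 4.5 c) also gives $v(x_0+y\nu)=ys\tau+O(y\mu(y))$. Let $\kappa$ be the curvature of the boundary. The arc-length derivative of $\tau\cdot v(x_0+y\nu)$ is
$$(1-\kappa y)X_{\tau\tau}+\kappa\,\nu\cdot v(x_0+y\nu)=O(\delta\mu(y)),$$
because $y\le C\mu(y)\le C\delta$. Hence, on the arc,
$$\operatorname{osc}s\le C_1\mu(y)+C_1\ell\,\delta\,\mu(y)/y, \tag{4.6}$$
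with a constant $C_1\ge1$ independent of the arc, $\delta$ and $y$.

Suppose that $s\not\equiv0$, and put $\delta_j=2^{-j}$. For all large $j$ there is an open arc, of length $\ell_j$, on which $\delta_j/2<|s|<\delta_j$ and at whose ends $|s|$ takes these two values. These arcs are disjoint. Define $y_j$ by $C_1\mu(y_j)=\delta_j/4$. Then (4.6) gives $y_j/\mu(y_j)\le4C_1\ell_j$, and so
$$\int_{y_{j+1}}^{y_j}\frac{dr}{\mu(r)}\le\frac{2y_j}{\mu(y_j)}\le8C_1\ell_j.$$
The boundary has finite length, so summing over $j$ contradicts the Osgood condition. ∎

**Theorem 4.7 (uniqueness in Osgood classes).** Let $\mu$ be an Osgood modulus. Two orientation fields of class $C^\mu$ with the same data at one wavenumber coincide.

*Proof.* Take $\Phi$ from Proposition 3.3. Extend both fields to $\overline U$ by (3.1), using the extended angle $\theta$ of $B$. By Lemma 4.6 both extensions are of class $C^\mu$, so Lemma 4.5 a) applies on $U$.

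Choose a compactly supported Lipschitz angle that is within $\pi/12$ of $\theta-\pi/4$ on $\overline U$, and apply Lemma 4.1 to it. The gradient of the resulting $\xi$ makes an angle of at most $\pi/3$ with both $e$ and $n$. So a multiple $t$ of $\xi$ satisfies $\partial_et\ge2$ and $\partial_nt\ge2$ a.e. in $U$. By uniform continuity of $\theta$, there is $r_0>0$ such that
$$t(x-re(x))\le t(x)-r,\qquad t(x-rn(x))\le t(x)-r \tag{4.7}$$
for $x\in\overline{\Omega_D}$ and $0\le r\le r_0$.

Suppose that $v\not\equiv0$. Put $T_0=\inf\{t(x):v(x)\ne0\}$ and
$$V(T)=\sup\{\max(|a(x)|,|b(x)|):x\in\overline U,\ t(x)\le T\},$$
with $\sup\emptyset=0$. By (4.7) and the Lipschitz continuity of $v$, we have $V(T)\le C(T-T_0)$ for $T>T_0$ close to $T_0$. Thus $V(T)>0$ exactly when $T>T_0$. We claim that, for small $r>0$,
$$V(T)=r\mu(r)\quad\Longrightarrow\quad V(T-r)\ge(1-C\mu(r))\,V(T). \tag{4.8}$$

Let the supremum be attained at $x$. We assume that $|a(x)|=V(T)$; in the other case, replace $e$ by $n$. Put $e_0=e(x)$. By (4.7), $t\le T$ on a disc of radius $cr$ about $x-\frac r2e_0$, contained in $U_r(x)$. On this disc $|v|\le\sqrt2\,r\mu(r)$. The polynomial $Q$ of Lemma 4.5 a) is therefore bounded there by $Cr\mu(r)$. Equivalence of norms on quadratic polynomials gives $|DQ|\le C\mu(r)$ on all of $U_r(x)$, and hence $|Dv|\le C\mu(r)$ there.

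By the last assertion of Lemma 3.4,
$$|e_0\cdot Dv\,e_0|\le|(Dv)_{ee}|+C\mu(r)|Dv|\le C\mu(r)^2\qquad\text{on }U_r(x).$$
Integrate from $x$ to $x'=x-re_0$. Since $|v(x')|\le\sqrt2\,V(T)$ and $|e(x')-e_0|\le C\mu(r)$, we obtain $|a(x')|\ge V(T)-Cr\mu(r)^2$. As $t(x')\le T-r$, this proves (4.8).

Choose $T_1>T_0$ close to $T_0$, and define recursively
$$r_j\mu(r_j)=V(T_j),\qquad T_{j+1}=T_j-r_j.$$
By (4.8), all $V(T_j)$ are positive. Hence $T_j>T_0$ for all $j$, and $\sum r_j<\infty$. The $r_j$ are nonincreasing, so (4.8) also gives $r_{j+1}\ge(1-C\mu(r_j))r_j\ge r_j/2$. Consequently,
$$\int_0^{r_1}\frac{dr}{\mu(r)}\le\sum_j\frac{2(r_j-r_{j+1})}{\mu(r_j)}\le2C\sum_jr_j<\infty.$$
This contradicts the Osgood condition, so $v=0$. ∎

### 4.4. Non-Osgood moduli

Poincaré's midpoint generating function for area-preserving maps turns the construction of equivalent orientation fields into a problem about Hessians.

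**Lemma 4.8 (pairs from a potential).** Let $\psi\in C^{1,1}$ be nonzero with compact support in $\Omega_D$. Let $\vartheta$ be a measurable function such that $R(\vartheta)^TD^2\psi\,R(\vartheta)$ is diagonal. Then there are distinct $B,B'\in\mathrm G$ with the same data at every wavenumber. If $D^2\psi$ and $\vartheta$ are of class $C^\mu$, then so are $B$ and $B'$.

*Proof.* For small $\varepsilon>0$, the maps
$$\Phi_\pm=\mathrm{id}\pm\varepsilon R(\tfrac\pi2)\nabla\psi$$
are bi-Lipschitz and equal the identity outside $\Omega_D$. In the frame $R(\vartheta)$, write $\varepsilon D^2\psi=\operatorname{diag}(p_1,p_2)$. In this frame,
$$D\Phi_\pm=\begin{pmatrix}1&\mp p_2\\\pm p_1&1\end{pmatrix},\qquad\det D\Phi_\pm=1+p_1p_2.$$
Since $\alpha\ne\beta$, the implicit function theorem gives a smooth solution $\lambda(p_1,p_2)$, with $\lambda(0,0)=\beta$, of
$$\lambda(1+p_1^2)+\frac{\alpha\beta}\lambda(1+p_2^2)=(\alpha+\beta)(1+p_1p_2).$$
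Set
$$B_0=R(\vartheta)\operatorname{diag}(\lambda,\alpha\beta/\lambda)R(\vartheta)^T,\qquad B_\pm=\frac{D\Phi_\pm B_0D\Phi_\pm^T}{1+p_1p_2}.$$
Both $B_\pm$ have determinant $\alpha\beta$, and by the choice of $\lambda$ both have trace $\alpha+\beta$.

Put $B=B_-\circ\Phi_-^{-1}$, $B'=B_+\circ\Phi_+^{-1}$ and $\Phi=\Phi_+\circ\Phi_-^{-1}$. Then (3.2) holds, and $\Phi\ne\mathrm{id}$ because $\nabla\psi\not\equiv0$. Proposition 3.3 shows that $B\ne B'$ and that their data agree. The regularity is clear from the formulas. ∎

We write $\Box=\partial_1^2-\partial_2^2$.

**Lemma 4.9 (a compactly supported wave).** If the modulus $\mu$ is not Osgood, there are compactly supported functions $\psi\in C^2(\mathbb R^2)\setminus\{0\}$ and $\sigma$ such that $D^2\psi\in C^\mu$, $\sigma\in C^\mu$ and
$$\partial_1\partial_2\psi=\sigma\,\Box\psi. \tag{4.9}$$

*Proof.* We damp a periodic solution of $\partial_1\partial_2\psi=0$ to zero while doubling its frequency. The amplitudes change only on a grid where $\Box\psi$ is positive.

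Choose a smooth $1$-periodic function $f$ with $f''\ge-1$ everywhere and $f''\ge2$ on $[-\frac18,\frac18]$. Put $h_j=2^{-j}$ and $\mu_j=\mu(h_j)$, so that $\mu_j/2\le\mu_{j+1}\le\mu_j$. Define
$$f_j(x)=h_j^2\big(f(x_1/h_j)-f(x_2/h_j)\big).$$
Let $\Gamma_j$ be the open set of points with at least one coordinate at distance less than $h_j/16$ from $h_j\mathbb Z$. Then $\partial_1\partial_2f_j=0$, and
$$\Box f_j\ge1,\qquad\Box f_{j+1}\ge1\qquad\text{on }\Gamma_j. \tag{4.10}$$
This sign property on grid lines is the feature taken from [5].

Fix a large $j_0$. For $j\ge j_0$, set
$$N_j=\lceil1/\mu_j\rceil,\qquad l_{j_0}=1,\qquad l_{j+1}=l_j+(N_j+1)h_j.$$
Since $h_j/\mu_j\le2\int_{h_{j+1}}^{h_j}dr/\mu(r)$, the $l_j$ have a finite limit $l_\infty$.

Let $\eta_j$ be an even smooth function which equals $1$ on $[0,l_j]$ and descends to $0$ in $N_j$ equal steps. The $k$-th step is a rescaled copy of a fixed profile and takes place within distance $h_j/32$ of $l_j+kh_j\in h_j\mathbb Z$. Put
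$$\chi_j(x)=\eta_j(x_1)\eta_j(x_2),\qquad A_j=\{l_j\le|x|_\infty\le l_{j+1}\}.$$
Then $\nabla\chi_j$ has compact support in $\Gamma_j\cap\operatorname{int}A_j$, and $|D^k\chi_j|\le C\mu_jh_j^{-k}$ for $k=1,2,3$.

Define $\psi=\mu_{j_0}f_{j_0}$ for $|x|_\infty\le1$, $\psi=0$ for $|x|_\infty\ge l_\infty$, and
$$\psi=\chi_j\mu_jf_j+(1-\chi_j)\mu_{j+1}f_{j+1}\qquad\text{on }A_j.$$
This function is smooth on $\{|x|_\infty<l_\infty\}$, and $|D^k\psi|\le C\mu_jh_j^{2-k}$ on $A_j$ for $0\le k\le3$. Hence $\psi\in C^2(\mathbb R^2)$. On $A_j$,
$$D^2\psi=\chi_j\mu_jD^2f_j+(1-\chi_j)\mu_{j+1}D^2f_{j+1}+E,$$
where $E$ is supported in $\operatorname{supp}\nabla\chi_j$ and satisfies $|E|\le C\mu_j^2$ and $|\nabla E|\le C\mu_j^2/h_j$. The constants do not depend on $j$ or $j_0$. For large $j_0$, (4.10) therefore gives
$$\Box\psi\ge\mu_j/2-C\mu_j^2\ge\mu_j/4\qquad\text{on }\Gamma_j\cap A_j.$$
Set $\sigma=E_{12}/\Box\psi$ on these sets and $\sigma=0$ elsewhere. Then (4.9) holds everywhere, and $\sigma$ is smooth on $\{|x|_\infty<l_\infty\}$.

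It remains to check the modulus. Both $g=\sigma$ and $g=D^2\psi$ satisfy $|g|\le C\mu_j$ and $|\nabla g|\le C\mu_j/h_j$ on $A_j$. Let $h_{k+1}<|x-y|\le h_k$ with $k\ge j_0$. On the convex square $\{|\cdot|_\infty\le l_k\}$ we have $|\nabla g|\le C\mu_k/h_k$, because $\mu_j/h_j$ is nondecreasing. Outside its interior we have $|g|\le C\mu_k$. Splitting the segment from $x$ to $y$ into at most three pieces gives $|g(x)-g(y)|\le C\mu_k\le2C\mu(|x-y|)$. ∎

**Theorem 4.10 (sharpness).** Suppose that the modulus $\mu$ is not Osgood. Then there are two distinct orientation fields of class $C^\mu$ with the same data at every wavenumber. They can be chosen equal to $\operatorname{diag}(\beta,\alpha)$ outside any prescribed disc in $\Omega_D$.

*Proof.* Translate and dilate the functions of Lemma 4.9 so that their supports lie in the disc. Put $\vartheta=\frac12\arctan(2\sigma)\in C^\mu$. The off-diagonal entry of $R(\vartheta)^TD^2\psi\,R(\vartheta)$ is
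$$\cos2\vartheta\;\partial_1\partial_2\psi-\tfrac12\sin2\vartheta\;\Box\psi,$$
which vanishes by (4.9). Now apply Lemma 4.8. Outside the disc we have $\vartheta=0$, $\lambda=\beta$ and $\Phi_\pm=\mathrm{id}$. ∎

## 5. Examples

### 5.1. Coating of a scatterer

Consider the cloaking geometry of [24], an isotropic core of radius $0.2$ with a coating on $0.2<|x|<0.4$. The crystal has $\beta=1$ and $\alpha=1/4$. In the polar frame, define the two orientation fields
$$B_\pm=\frac18\begin{pmatrix}5&\pm3\\\pm3&5\end{pmatrix}.$$
Their axes follow logarithmic spirals of opposite handedness. In the coating, put
$$\Phi(x)=R\Big(s\log\frac{|x|}{0.4}\Big)x,\qquad s=-\frac65.$$
Extend $\Phi$ continuously by the identity outside and by a rigid rotation in the core. Twists of this kind are used in field rotators [12]. In the polar frames at $x$ and $\Phi(x)$,
$$D\Phi=\begin{pmatrix}1&0\\s&1\end{pmatrix},\qquad D\Phi\,B_+D\Phi^T=\frac18\begin{pmatrix}5&5s+3\\5s+3&5s^2+6s+5\end{pmatrix}=B_-.$$
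The rotation leaves the core unchanged, so the two real-analytic coatings have the same data at every wavenumber. Thus Theorem 4.2 fails on an annulus.

If the core is removed, the same formulas give two indistinguishable fields on a disc. They are analytic away from the centre and belong to $W^{1,p}$ for every $p<2$.

### 5.2. Finitely many grains

In Lemma 4.8, let $\psi$ be a compactly supported $C^1$ piecewise quadratic spline, such as the Zwart–Powell element. Choose $\vartheta$ constant on each triangle and zero outside the support. The maps $\Phi_\pm$ are then piecewise affine. So $B$ and $B'$ each consist of finitely many triangular grains inside a single crystal, and they have the same data at every wavenumber. The Lipschitz reference field in Theorem 4.3 therefore cannot be replaced by an arbitrary piecewise constant one.

## 6. Concluding Remarks

In a simply connected planar scatterer, knowledge of the crystal removes the change-of-variables ambiguity, and the Osgood condition is the exact threshold among the moduli of Definition 3.2. For a Lipschitz orientation, the admissible set alone stabilizes the reconstruction.

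Several questions remain open. Theorem 4.3 gives no rate. Corollary 4.4 concerns global minimizers with exact state solutions, and it does not cover the stationary points that the algorithm of [24] may produce. We also do not know whether Theorem 4.2, in which the competitor is merely measurable, extends to reference fields that are log-Lipschitz or in $W^{1,2}$.

## References

[1] J. F. P. J. Abascal, W. R. B. Lionheart, S. R. Arridge, M. Schweiger, D. Atkinson, and D. S. Holder, *Electrical impedance tomography in anisotropic media with known eigenvectors*, Inverse Problems, 27 (2011), 065004.

[2] G. Alessandrini, *Strong unique continuation for general elliptic equations in 2D*, J. Math. Anal. Appl., 386 (2012), pp. 669–676.

[3] G. Alessandrini, M. V. de Hoop, and R. Gaburro, *Uniqueness for the electrostatic inverse boundary value problem with piecewise constant anisotropic conductivities*, Inverse Problems, 33 (2017), 125013.

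[4] G. Alessandrini and R. Gaburro, *Determining conductivity with special anisotropy by boundary measurements*, SIAM J. Math. Anal., 33 (2001), pp. 153–171.

[5] N. Ando and M. Umehara, *A simple construction of smooth counterexamples to the Loewner and Carathéodory conjectures*, arXiv:2610.34036, 2026.

[6] K. Astala, T. Iwaniec, and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.

[7] K. Astala, M. Lassas, and L. Päivärinta, *Calderón's inverse problem for anisotropic conductivity in the plane*, Comm. Partial Differential Equations, 30 (2005), pp. 207–224.

[8] E. Blåsten, L. Tzou, and J.-N. Wang, *Uniqueness for the inverse boundary value problem with singular potentials in 2D*, Math. Z., 295 (2020), pp. 1521–1535.

[9] F. Cakoni and D. Colton, *A Qualitative Approach to Inverse Scattering Theory*, Springer, 2014.

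[10] Y. Capdeboscq and B. Tsering-Xiao, *On one dimensional inverse problems arising from polarimetric measurements of nematic liquid crystals*, arXiv:1304.2147, 2013.

[11] C. I. Cârstea and J.-N. Wang, *Uniqueness for the inverse Schrödinger problem in the plane with $L^p$ potentials, $p>1$*, arXiv:2609.28046, 2026.

[12] H. Chen and C. T. Chan, *Transformation media that rotate electromagnetic fields*, Appl. Phys. Lett., 90 (2007), 241105.

[13] F. Colombini, E. Jannelli, and S. Spagnolo, *Non-uniqueness in hyperbolic Cauchy problems*, Ann. of Math., 126 (1987), pp. 495–524.

[14] D. Del Santo and M. Prizzi, *Backward uniqueness for parabolic operators with non-Lipschitz coefficients*, arXiv:math/0402138, 2004.

[15] A. Feizmohammadi, *The planar Calderón problem for $L^p$ potentials*, arXiv:2609.28047, 2026.

[16] G. A. Francfort and F. Murat, *Optimal bounds for conduction in two-dimensional, two-phase, anisotropic media*, in Non-Classical Continuum Mechanics, Cambridge University Press, 1987, pp. 197–212.

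[18] J. Gevirtz, *On planar mappings with prescribed principal strains*, Arch. Rational Mech. Anal., 117 (1992), pp. 295–320.

[19] M. Giaquinta and L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012.

[20] I. Griniasty, H. Aharoni, and E. Efrati, *Curved geometries from planar director fields: solving the two-dimensional inverse problem*, Phys. Rev. Lett., 123 (2019), 127801.

[21] R. V. Kohn and M. Vogelius, *Identification of an unknown conductivity by means of measurements at the boundary*, SIAM-AMS Proc., 14 (1984), pp. 113–123.

[22] W. R. B. Lionheart, *Conformal uniqueness results in anisotropic electrical impedance imaging*, Inverse Problems, 13 (1997), pp. 125–134.

[23] J. L. Mueller and S. Siltanen, *Linear and Nonlinear Inverse Problems with Practical Applications*, SIAM, 2012.

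[24] J. Semmler, L. Pflug, and M. Stingl, *Material optimization in transverse electromagnetic scattering applications*, arXiv:1707.04137, 2017.

[25] Z. Sun and G. Uhlmann, *Anisotropic inverse problems in two dimensions*, Inverse Problems, 19 (2003), pp. 1001–1010.

[26] J. Sylvester, *An anisotropic inverse boundary value problem*, Comm. Pure Appl. Math., 43 (1990), pp. 201–232.

[27] L. Tartar, *The General Theory of Homogenization*, Springer, 2009.
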